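\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\te}{\tilde\eta}
\newcommand{\vt}{\vartheta}

\begin{document}
\begin{frontmatter}

\title{Sharp Inspection Thresholds for Inequality Constrained Minimum Density Power Divergence Estimation in Panel Count Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Goswami and Mondal introduced an inequality constrained minimum density power divergence estimator for panel counts from Poisson processes with a shared frailty, and studied it for a fixed inspection schedule. In this paper, we let the number $k$ of inspection intervals grow with the number $m$ of subjects and allow irregular spacing. The Hessian of the divergence then degenerates, so the usual theory of constrained estimation does not apply. For a tuning parameter $\gamma>0$, we find three thresholds. The estimator is consistent under arbitrary constraints if $k=o(m^{1/\gamma})$. It follows a projected Gaussian law if $k=o(m^{1/(2\gamma)})$. When no constraint is active, it is consistent if $k=o(m^{1/\gamma+1/3})$. Each condition is also necessary for its conclusion to hold over the whole class of schedules and true values. In particular, imposing correct order restrictions can turn a consistent estimator into an inconsistent one. Further, for balanced schedules and order restrictions, root-$m$ consistency and the projected Gaussian law hold with no condition on $k$. Dense inspection nevertheless causes a loss of efficiency that persists however small $\gamma$ is chosen.
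\end{abstract}

\begin{highlights}
\item Extends the constrained estimator's asymptotics to growing, irregular schedules.
\item Gives three sharp thresholds for consistency and for the limit law.
\item Shows that correct order restrictions can destroy consistency.
\item Removes all growth conditions for balanced schedules.
\end{highlights}

\end{frontmatter}

\section{Introduction}\label{sec1}

Panel count data record how many recurrent events a subject has experienced between consecutive inspections; see Sun and Zhao \citep{sun}. Likelihood methods for such data are well developed, for instance by Wellner and Zhang \citep{wellner}. To protect against outlying subjects, Goswami and Mondal \citep{gm} applied the minimum density power divergence estimator (MDPDE) of Basu et al.\ \citep{basu98} to a frailty model for several event types. Extending the equality restricted estimator of Basu et al.\ \citep{basu18}, they allowed inequality constraints, such as one event type being more frequent than another. Their main theorem concerns a fixed inspection schedule. Under five regularity conditions, it asserts that the Karush--Kuhn--Tucker (KKT) system has a consistent sequence of roots, and that these roots are asymptotically normal.

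That statement needs two corrections. The frailty rate is confounded with the scale parameters, so the model must be reparametrized before the assumed nonsingularity can hold. Also, when a constraint is active, the limit is the projection of a Gaussian vector on a cone, which is not normal. This form of the limit is classical, and is due to Chernoff \citep{chernoff}, Self and Liang \citep{self}, Geyer \citep{geyer} and Andrews \citep{andrews}. Recently, Lee et al.\ \citep{lee} described the projected law explicitly, and Freyberger and Kappenberg \citep{freyberger} studied how its risk depends on the metric of projection. These works rest on a quadratic approximation with a positive definite limiting Hessian.

For panel counts, this premise fails once inspections become frequent. The divergence weights each subject by a power of the probability of its record, and a finer schedule makes every nonzero record less probable. The eigenvalues of the Hessian then have different orders, which depend on the spacing of the inspections. In this work, we determine how far the two conclusions of \citep{gm} extend when the number $k$ of intervals grows with the sample size $m$. Over all schedules, the exact ranges are $k=o(m^{1/\gamma})$ for consistency, $k=o(m^{1/(2\gamma)})$ for the limit law, and $k=o(m^{1/\gamma+1/3})$ for consistency when no constraint is active. For balanced schedules, both conclusions hold for every $k$ under a transversality condition that order restrictions always satisfy. No smoothness, moment or nonsingularity condition on the model is assumed; what is needed is proved.

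Criteria with several rates have been studied by Radchenko \citep{radchenko} and by Antoine and Renault \citep{antoine}, and weak identification in the presence of bounds by Cox \citep{cox}. Our rate bounds use the idea, found in \citep{radchenko}, of comparing the minimizer with points that share its better determined coordinates. The order $m^{-1/4}$ in one of our examples comes from second order identification, as in Sargan \citep{sargan} and Rotnitzky et al.\ \citep{rotnitzky}. The Gaussian coupling we use is due to Zhai \citep{zhai}. To our knowledge, the thresholds, their sharpness and the result for balanced schedules are new.

Section \ref{sec2} describes the model and Section \ref{sec3} the divergence. The main results are stated in Section \ref{sec4}. Their consequences for the tuning parameter are drawn in Section \ref{sec5}, and Section \ref{sec6} concludes. All proofs are collected in the appendices.

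\section{Model Description}\label{sec2}

There are $m$ independent subjects, $w\ge2$ event types, and common inspection times $\tau_0<\tau_1<\dots<\tau_k$. Subject $i$ has an exponential frailty $Z_i$ with rate $\zeta$. As in \citep{gm}, given $Z_i$, the counts $N_{ijl}$ of events of type $j$ in $(\tau_{l-1},\tau_l]$ are independent Poisson variables with means $Z_ia_j(\tau_l^{b_j}-\tau_{l-1}^{b_j})$. We call $c=(j,l)$ a cell, and put
\[
\alpha_j=\frac{a_j}{\zeta},\qquad \mu_c=\alpha_j(\tau_l^{b_j}-\tau_{l-1}^{b_j}),\qquad \mu=\sum_c\mu_c,\qquad q_c=\frac{\mu_c}{1+\mu},\qquad q=\sum_cq_c .
\]
For a vector of counts $n=(n_c)$, write $s=\sum_cn_c$. Integrating out the frailty gives the mass function of $N_i=(N_{ijl})_{j,l}$,
\begin{equation}\label{pmf}
f_\eta(n)=(1-q)\,s!\prod_c\frac{q_c^{n_c}}{n_c!},\qquad \eta=(\alpha_1,\dots,\alpha_w,b_1,\dots,b_w).
\end{equation}
The total count $s$ is geometric with mean $\mu$. The function $\mu(\eta)$ involves the schedule only through $\tau_0$ and $\tau_k$.

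The law \eqref{pmf} is unchanged when $\zeta,a_1,\dots,a_w$ are multiplied by a common factor. Hence the matrix required to be positive definite in condition (R4) of \citep{gm} is singular at every parameter value. We therefore work with $\eta$, which amounts to fixing $\zeta$.

The spacing of the schedule is measured on the logarithmic scale, by
\[
\delta_l=\log(\tau_l/\tau_{l-1}),\qquad L=\sum_{l=1}^k\delta_l .
\]

\section{Minimum Density Power Divergence Estimator}\label{sec3}

Let $\eta_0$ be the true value and $f_0=f_{\eta_0}$. We write $P_m$ for the average over $N_1,\dots,N_m$ and $P$ for expectation under $f_0$. For $\gamma>0$, the MDPDE minimizes
\begin{equation}\label{obj}
Q_m(\eta)=\frac1{1+\gamma}\sum_nf_\eta^{1+\gamma}(n)-\frac1\gamma P_mf_\eta^\gamma ,
\end{equation}
which is the objective function of \citep{gm} divided by $1+\gamma$. With $u_\eta=\nabla\log f_\eta$ and $u_0=u_{\eta_0}$, define
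\[
J_m=\sum_nf_0^{1+\gamma}u_0u_0^T,\qquad K_m=\operatorname{Var}\{f_0^\gamma(N_1)u_0(N_1)\},\qquad \Sigma_m=J_m^{-1}K_mJ_m^{-1}.
\]
These matrices depend on $m$ through the schedule. We show in \ref{appA} that $J_m$ is positive definite. Its largest eigenvalue is of order one, whereas its smallest can be of order $k^{-\gamma}$.

\section{Restricted Minimum Density Power Divergence Estimator}\label{sec4}

Let $h$ be a vector of finitely many constraint functions on a parameter set $\Theta$. The restricted estimator is any global minimizer
\[
\te\in\operatorname*{arg\,min}\{Q_m(\eta):\eta\in\Theta,\ h(\eta)\ge0\}.
\]
The unrestricted estimator is the case with no constraints. The leading example consists of the order restrictions
\begin{equation}\label{order}
\alpha_1\ge\dots\ge\alpha_w,\qquad b_1\ge\dots\ge b_w .
\end{equation}
For $w=2$, these are the restrictions used in the numerical work of \citep{gm}.

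\subsection{Asymptotic Properties}

The number $k=k_m\ge2$ and the inspection times may change with $m$, subject to the following conditions.
\begin{itemize}
\item[\textbf{(C1)}] The tuning parameter $\gamma>0$ is fixed, $\Theta$ is a compact box in $(0,\infty)^{2w}$, and $\eta_0$ is a fixed interior point of $\Theta$.
\item[\textbf{(C2)}] The end points $0<\tau_0<\tau_k$ are fixed, and $\max_l\delta_l\le(1-\varepsilon)L$ for a fixed $\varepsilon>0$.
\item[\textbf{(C3)}] The function $h$ is continuous and $h(\eta_0)\ge0$.
\end{itemize}
Condition (C2) only prevents one interval from filling the whole study period. For the limit law we need one more condition.

\medskip\noindent\textbf{Additional condition (H).} The function $h$ is twice continuously differentiable near $\eta_0$. The matrix $H$, whose columns are the gradients at $\eta_0$ of the components of $h$ that vanish there, has full column rank.

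\medskip\noindent Under (H), let
\[
\Pi_m(y)=\operatorname*{arg\,min}_{z:\,H^Tz\ge0}(z-y)^TJ_m(z-y).
\]
If no constraint is active at $\eta_0$, then $\Pi_m$ is the identity.

\begin{theorem}\label{thm1}
Assume \textup{(C1)--(C3)}.
\begin{itemize}
\item[\textbf{a)}] We have $\te-\eta_0=O_P\{(k^\gamma/m)^{1/2}\}$. In particular, $\te$ is consistent if $k=o(m^{1/\gamma})$.
\item[\textbf{b)}] Suppose that \textup{(H)} holds and $k=o(m^{1/(2\gamma)})$. Then, on an enlarged probability space, there are vectors $\Xi_m\sim N(0,\Sigma_m)$ such that
\begin{equation}\label{law}
\sqrt m\,(\te-\eta_0)=\Pi_m(\Xi_m)+o_P\big(1+|\Pi_m(\Xi_m)|\big).
\end{equation}
\item[\textbf{c)}] Suppose that no constraint is active at $\eta_0$. Then $\te$ is consistent if $k=o(m^{1/\gamma+1/3})$.
\item[\textbf{d)}] Suppose that the schedule is balanced, meaning $\max_l\delta_l=O(1/k)$. Suppose also that \textup{(H)} holds and that $\nabla\mu(\eta_0)$ is not in the column space of $H$. Then, for every sequence $k$, we have $\te-\eta_0=O_P(m^{-1/2})$, and \eqref{law} holds with remainder $o_P(1)$.
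\end{itemize}
\end{theorem}

\noindent Parts (a) and (c) are proved in \ref{appB}, and parts (b) and (d) in \ref{appC}.

\begin{remark}
The order restrictions \eqref{order} satisfy the conditions of part (d) at every feasible $\eta_0$. Indeed, the direction $e_*=(\alpha_{01},\dots,\alpha_{0w},0,\dots,0)$ has $H^Te_*=0$, while $\nabla\mu(\eta_0)^Te_*=\mu(\eta_0)>0$. Schedules that are equally spaced in $\tau$ or in $\log\tau$ are balanced.
\end{remark}

\begin{remark}
Under (H), a consistent $\te$ solves the KKT system with probability tending to one, so consistency of $\te$ implies the first conclusion of \citep{gm}. For a fixed schedule, \eqref{law} reduces to the classical limit of \citep{geyer,andrews}. If a constraint is active, this limit is supported by the cone $\{H^Tz\ge0\}$ and charges its interior, so it is not a centred normal law. For irregular schedules, $\Sigma_m$ need not stay bounded, which is why the remainder in \eqref{law} is a relative one.
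\end{remark}

\subsection{Sharpness of the Thresholds}

The next theorem shows that the conclusions of parts (a)--(c) fail as soon as $k$ reaches the stated orders. The first two examples use the study period, one of the inspection intervals, and the restrictions from the simulations in \citep{gm}.

\begin{theorem}\label{thm2}
In parts \textup{(a)} and \textup{(b)}, take $w=2$, $\Theta=[0.1,4]^4$, $[\tau_0,\tau_k]=[0.01,1.12]$ and the restrictions \eqref{order}. Let $(0.35,0.69]$ be one inspection interval, and let all other intervals have $\delta_l=O(1/k)$.
\begin{itemize}
\item[\textbf{a)}] Let $\eta_0=(0.2,0.2,0.5,0.5)$. If $\liminf k/m^{1/\gamma}>0$, then $\liminf\Pr(\tilde b_1>1)>0$. Thus $\te$ is inconsistent.
\item[\textbf{b)}] There is $b^\circ\in(0.5,3)$ for which the following holds at $\eta_0=(0.3,0.2,b^\circ,b^\circ)$. If $\liminf k/m^{1/(2\gamma)}>0$, then $\Pi_m(\Xi_m)=O_P(1)$, but
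\[
\liminf\Pr\big(|\tilde b-b_0|>m^{-1/4}\big)>0 .
\]
Thus \eqref{law} fails.
\item[\textbf{c)}] Take any $w\ge2$, any end points $0<\tau_0<\tau_k$, and any $\Theta,h,\eta_0$ satisfying \textup{(C1)} and \textup{(C3)} with no active constraint. Suppose that $\liminf k/m^{1/\gamma+1/3}>0$, and for large $m$ let $\delta_1=\delta_2=m^{-1/3}$ and $\delta_3=\dots=\delta_k$. Then every consistent sequence $\bar\eta$ satisfies $\Pr\{\nabla Q_m(\bar\eta)=0\}\to0$. Thus the KKT system has no consistent sequence of roots, and $\te$ is inconsistent.
\end{itemize}
\end{theorem}

\noindent The proof is in \ref{appD}. It applies along any subsequence. Hence each growth condition in Theorem \ref{thm1}(a)--(c) is necessary and sufficient for the corresponding conclusion to hold for all schedules, constraints and true values allowed there.

\begin{remark}
In the setting of Theorem \ref{thm2}(a), let $m^{1/\gamma}\le k=o(m^{1/\gamma+1/3})$. The unrestricted estimator is consistent by Theorem \ref{thm1}(c). The restricted estimator is inconsistent, although its restrictions are true.
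\end{remark}

\section{Role of the Tuning Parameter}\label{sec5}

Suppose that $k$ is of order $m^a$ with $a>0$, and that nothing more is known about the spacing. By Theorems \ref{thm1} and \ref{thm2}, the limit law is guaranteed exactly when $\gamma<1/(2a)$, and consistency exactly when $\gamma<1/a$. With no active constraint, consistency is guaranteed exactly when $\gamma(3a-1)<3$. The criterion of Warwick and Jones \citep{warwick}, which \citep{gm} use as a benchmark for selecting $\gamma$, relies on the limit law and is therefore subject to the first of these bounds.

Balanced schedules impose no such bound, but dense inspection still has a cost. Let $I_m=P(u_0u_0^T)$ be the Fisher information of one subject.

\begin{corollary}\label{cor}
Assume \textup{(C1)} and \textup{(C2)}, and let the schedule be balanced with $k\to\infty$. For every fixed $t\ne0$ with $t^Te_*=0$,
\[
\liminf_{m\to\infty}\frac{t^T\Sigma_mt}{t^TI_m^{-1}t}\ \ge\ \{1+\mu(\eta_0)\}^2 .
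\]
\end{corollary}

\noindent The proof is at the end of \ref{appC}. The corollary covers each $b_j$ and, by the delta method, each ratio $\alpha_j/\alpha_{j'}$. When no constraint is active, their asymptotic efficiency is therefore at most $\{1+\mu(\eta_0)\}^{-2}$, however small the fixed $\gamma>0$ is. The reason is that subjects with two or more events receive asymptotically no weight.

\section{Conclusion}\label{sec6}

We have extended the large sample theory of the restricted MDPDE for panel counts from a fixed schedule to growing and irregular ones, and have found the exact worst case ranges of validity. In all three counterexamples, a few long intervals coexist with many short ones. With balanced inspections and order restrictions, no threshold arises.

The results assume a correctly specified model, a compact parameter set, a positive starting time and a fixed $\gamma$. The thresholds are sharp over the class of schedules; we do not give a necessary and sufficient condition for each individual schedule. Data driven choices of $\gamma$ and subject specific inspection times remain open.

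\appendix
\section{Preliminary Estimates}\label{appA}

We write $X\lesssim Y$ if $X\le CY$ with $C$ independent of $m$, $k$ and the schedule, and $X\asymp Y$ if the reverse bound also holds. For a cell $c=(j,l)$, quantities indexed by $l$ are also indexed by $c$, so that $\delta_c=\delta_l$. The unit vector of cell $c$ is $e_c$. A subscript $0$ denotes evaluation at $\eta_0$.

\subsection*{The schedule}

Let $y_l=\log\tau_l$ and $\bar y_l=(y_{l-1}+y_l)/2$. For $l\ne l'$ we have $|\bar y_l-\bar y_{l'}|\ge(\delta_l+\delta_{l'})/2$. Call an index $o$ a \emph{pivot} if
\[
\sum_l\delta_l^{1+\gamma}(\bar y_l-\bar y_o)^2\lesssim\min_{l'}\sum_l\delta_l^{1+\gamma}(\bar y_l-\bar y_{l'})^2 .
\]
A minimizing index is a pivot. Fix any pivot, put $d_l=|\bar y_l-\bar y_o|$, and define
\begin{gather*}
A=\sum_l\delta_l^{1+\gamma},\qquad E=\sum_l\delta_l^{1+\gamma}d_l,\qquad B=\sum_l\delta_l^{1+\gamma}d_l^2,\\
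A'=\sum_l\delta_l^{1+2\gamma},\qquad B'=\sum_l\delta_l^{1+2\gamma}d_l^2 .
\end{gather*}
Boundedness of $\delta_l$ and $d_l$, together with the Cauchy--Schwarz inequality, gives
\begin{equation}\label{easy}
B\lesssim A\lesssim1,\qquad E^2\le AB,\qquad A^2\lesssim A'\lesssim A,\qquad B'\lesssim B .
\end{equation}
The next lemma is the source of the exponent $1/3$.

\begin{lemma}\label{L1}
We have $B\gtrsim k^{-\gamma}$. With $\kappa=B^{1/(3+\gamma)}$,
\[
\max\Big\{\frac{A'}{A^2},\ \frac{B'}{B^2},\ \frac{E^2}{B^2},\ \frac{A'E^2}{A^2B^2}\Big\}\lesssim\kappa^{-3}.
\]
\end{lemma}

\begin{proof}
An interval $l\ne o$ with $d_l\le r$ has $\delta_l\le2r$, so it lies within $2r$ of $\bar y_o$. Such intervals therefore have total length at most $4r$. By (C2), the intervals with $d_l>\varepsilon L/8$ have total length at least $\varepsilon L/2$. H\"older's inequality then gives $B\gtrsim k^{-\gamma}$.

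For $l\ne o$ we have $\delta_l^{3+\gamma}\le4\delta_l^{1+\gamma}d_l^2\le4B$, so $\delta_l\lesssim\kappa$. Hence $B'\lesssim\kappa^\gamma B$, which bounds the second ratio. Splitting $E$ according to whether $d_l>\kappa$ gives
\[
E\lesssim B/\kappa+\kappa^{\gamma}\cdot\kappa\cdot4\kappa\lesssim B/\kappa .
\]
Since $\kappa\lesssim1$, this bounds the third ratio. Next, $\max_l\delta_l\le A^{1/(1+\gamma)}$ yields
\[
A'/A^2\le A^{-1/(1+\gamma)}\lesssim\kappa^{-(3+\gamma)/(1+\gamma)}\lesssim\kappa^{-3}.
\]
Finally, the fourth ratio is $\lesssim A^{-1/(1+\gamma)}\min(\kappa^{-2},A/B)$. Use the first entry of the minimum if $A\ge\kappa^{1+\gamma}$, and the second otherwise.
\end{proof}

\subsection*{Bounds on mass functions}

Call $F(n)=F(0)\,s!\prod_cz_c^{n_c}/n_c!$ \emph{admissible} if $0<F(0)\lesssim1$, $0<z_c\lesssim\delta_c$ and $\sum_cz_c\le\bar q$, where $\bar q<1$ is fixed. Put $n_{cc'}=n_c(n_{c'}-1\{c=c'\})$.

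\begin{lemma}\label{L2}
For admissible $F$ and fixed $a>0$, $t\ge0$,
\begin{align*}
(1+s)^tF^a&\lesssim1, & (1+s)^tF^an_c&\lesssim\delta_c^an_c, & F^a n_{cc'}(1+s)^t&\lesssim(\delta_c\delta_{c'})^an_{cc'},\\
\sum_nF&\lesssim1, & \sum_nFn_c&\lesssim\delta_c, & \sum_nFn_{cc'}&\lesssim\delta_c\delta_{c'} .
\end{align*}
In particular, $\sum_n(1+s)^tF_*F^an_c\lesssim\delta_c^{1+a}$ for admissible $F$ and $F_*$.
\end{lemma}

\begin{proof}
By the multinomial theorem, the sum of $F$ over all $n$ with total $s$ is $\lesssim\bar q^{\,s}$. Combine this with the identity $n_cF(n)=sz_cF(n-e_c)$, used once or twice.
\end{proof}

This geometric decay also justifies all termwise differentiations below.

\subsection*{Adapted coordinates}

Let $\varphi_l(b)=\log\big(\delta_l^{-1}\int_{y_{l-1}}^{y_l}e^{by}dy\big)$, so that $\mu_{jl}=\alpha_jb_j\delta_le^{\varphi_l(b_j)}$. Let $b$ range over a compact subset of $(0,\infty)$. The derivative $\varphi_l'(b)$ is the mean of a density on $[y_{l-1},y_l]$ that is $\asymp1/\delta_l$. It therefore lies at distance $\gtrsim\delta_l$ from both ends. The higher derivatives are cumulants of this density and are $O(\delta_l^2)$. With $g_l=\varphi_l-\varphi_o$, it follows that
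\begin{equation}\label{phi}
\varphi_l'-\varphi_{l'}'\asymp\bar y_l-\bar y_{l'}\quad(l>l'),\qquad |g_l^{(i)}|\lesssim d_l\quad\text{for each fixed }i\ge1 .
\end{equation}
Moreover, for $\eta$ in a fixed neighbourhood of $\Theta$, we have $q_c\asymp\delta_c$ and $f_\eta$ is admissible. Every derivative of $\log f_\eta$ of fixed positive order is $O(1+s)$.

Put $\Gamma(b)=\tau_o^b-\tau_{o-1}^b$, $M(b)=(\tau_k^b-\tau_0^b)/\Gamma(b)$ and $\Lambda=\log M$. The functions $(\log\Gamma)'$, $\Lambda'$ and $\Lambda''$ are uniformly bounded. By (C2), and because $z/\sinh(bz)$ is strictly decreasing in $z>0$,
\begin{equation}\label{convex}
\Lambda''(b)=\frac{(\delta_o/2)^2}{\sinh^2(b\delta_o/2)}-\frac{(L/2)^2}{\sinh^2(bL/2)}\gtrsim1 .
\end{equation}

For $\vt=(x,v,\beta)\in\R\times\R^w\times\R^w$ with $b_0+\beta>0$, define
\[
r_{jl}=v_j+g_l(b_{0j}+\beta_j)-g_l(b_{0j}),\qquad R(n)=x+\sum_cn_cr_c,\qquad F_\vt=f_0e^{R}.
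\]
To each $\eta$ associate $\vt(\eta)$ by
\[
x=\log\frac{1+\mu_0}{1+\mu},\qquad v_j=\log\frac{q_{jo}}{q_{0,jo}},\qquad \beta=b-b_0 .
\]
Then $F_{\vt(\eta)}=f_\eta$. With $q_{0j}=\sum_lq_{0,jl}$, set
\[
\mathfrak q(v,\beta)=\sum_cq_{0,c}e^{r_c}=\sum_jq_{0j}\,e^{v_j}\frac{M(b_{0j}+\beta_j)}{M(b_{0j})}.
\]
The points $\vt(\eta)$, $\eta\in(0,\infty)^{2w}$, are exactly the points of the hypersurface
\begin{equation}\label{surface}
(1-q_0)e^x+\mathfrak q(v,\beta)=1 .
\end{equation}
The inverse map is given by $\alpha_j=\alpha_{0j}e^{v_j-x}\Gamma(b_{0j})/\Gamma(b_j)$. Consequently $|\vt(\eta)|\asymp|\eta-\eta_0|$ on $\Theta$, and points of \eqref{surface} near $0$ correspond to parameters near $\eta_0$, uniformly in the schedule.

By \eqref{convex}, $\mathfrak q$ is convex, so it stays below $\max_\Theta q<1$ on the convex hull of $\vt(\Theta)$. We may therefore fix $\varepsilon_1>0$ such that $F_\vt$ is admissible, and $b_0+\beta$ stays in a compact subset of $(0,\infty)^w$, on the $2\varepsilon_1$-neighbourhood of this hull. Let $\Omega$ be its $\varepsilon_1$-neighbourhood, a bounded convex set.

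Extend $Q_m$ to $\Omega$ by putting $F_\vt$ in place of $f_\eta$ in \eqref{obj}. Then $Q_m(\vt)-Q_m(0)=D(\vt)-W(\vt)$, where
\[
D=\sum_nf_0^{1+\gamma}\psi(R),\qquad \psi(t)=\int_0^te^{\gamma z}(e^z-1)\,dz,\qquad W=\gamma^{-1}(P_m-P)(F_\vt^\gamma-f_0^\gamma).
\]

\begin{lemma}\label{L3}
The following bounds hold uniformly on $\Omega$.
\begin{itemize}
\item[(i)] $D\asymp x^2+A|v|^2+B|\beta|^2$, and $\sum_nf_0^{1+\gamma}R^2\lesssim D$.
\item[(ii)] $|\partial_x\partial_vD|\lesssim A$ and $|\partial_x\partial_\beta D|+|\partial_v\partial_\beta D|\lesssim E$. All derivatives of $D$ of fixed order are bounded.
\item[(iii)] $\partial_vW=O_P(\sqrt{A'/m})$ and $\partial_\beta W=O_P(\sqrt{B'/m})$. All derivatives of $W$ of fixed order are $O_P(m^{-1/2})$.
\end{itemize}
Further, uniformly in $\eta\in\Theta$,
\begin{itemize}
\item[(iv)] $\nabla(P_m-P)f_\eta^\gamma u_\eta=O_P(m^{-1/2})$ and $\nabla(P_m-P)\big[f_\eta^\gamma u_\eta1\{s\ge1\}\big]=O_P(\sqrt{A'/m})$.
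\end{itemize}
\end{lemma}

\begin{proof}
(i) We have $f_0^{1+\gamma}\psi(R)\le R^2(f_0^{1+\gamma}+F_\vt^{1+\gamma})$ and $R^2\le2x^2+2s\sum_cn_cr_c^2$. By Lemma \ref{L2}, both $D$ and $\sum_nf_0^{1+\gamma}R^2$ are $\lesssim x^2+\sum_c\delta_c^{1+\gamma}r_c^2$.

Conversely, $\psi\ge0$, and $\psi(t)\gtrsim t^2$ on bounded sets. Keeping only the terms $n=0$ and $n=e_c$ gives
\[
D\gtrsim x^2+\sum_c\delta_c^{1+\gamma}(x+r_c)^2\gtrsim x^2+\sum_c\delta_c^{1+\gamma}r_c^2 .
\]
It remains to show that $\sum_l\delta_l^{1+\gamma}r_{jl}^2\asymp Av_j^2+B\beta_j^2$. The upper bound follows from $|r_{jl}-v_j|\lesssim d_l|\beta_j|$. By \eqref{phi} and the definition of a pivot,
\[
\sum_l\delta_l^{1+\gamma}r_{jl}^2\ge\frac1{4A}\sum_{l,l'}(\delta_l\delta_{l'})^{1+\gamma}(r_{jl}-r_{jl'})^2\gtrsim B\beta_j^2 .
\]
Also $Av_j^2\lesssim\sum_l\delta_l^{1+\gamma}r_{jl}^2+B\beta_j^2$. These two inequalities give the lower bound.

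(ii) Up to a constant, $D=\sum_n\{F_\vt^{1+\gamma}/(1+\gamma)-f_0F_\vt^\gamma/\gamma\}$. We have $\partial_xR=1$ and $|\partial_vR|\le\sum_cn_c$. By \eqref{phi}, every $\beta$-derivative of $R$ is $\lesssim\sum_cn_cd_c$. The mixed derivatives of $R$ vanish. Now apply Lemma \ref{L2}.

(iii) Let $G$ be a smooth random function. The Sobolev inequality on balls of radius $\varepsilon_1$ bounds $\sup_\Omega|G|^2$ by a constant times the integral, over the $2\varepsilon_1$-neighbourhood, of the squared derivatives of $G$ up to order $2w+1$. It therefore suffices to bound second moments of derivatives pointwise.

Each derivative of $\partial_\beta W$ has the form $(P_m-P)\phi$ with $|\phi|\lesssim(1+s)^tF_\vt^\gamma\sum_cn_cd_c$ for some $t$. By Lemma \ref{L2}, its second moment is
\[
\lesssim m^{-1}\sum_nf_0F_\vt^{2\gamma}(1+s)^{2t+1}\sum_cn_cd_c^2\lesssim B'/m .
\]
For $\partial_vW$, replace $d_c$ by $1$. For a general derivative, $\phi$ is bounded.

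(iv) Use the same argument in the variable $\eta$, together with $1\{s\ge1\}\le\sum_cn_c$.
\end{proof}

The matrix $J_m$ is the Hessian of $\eta\mapsto D(\vt(\eta))$ at $\eta_0$. Hence Lemma \ref{L3}(i) gives
\begin{equation}\label{eig}
B|z|^2\lesssim z^TJ_mz\lesssim|z|^2 .
\end{equation}

\section{Proof of Theorem 1(a) and (c)}\label{appB}

Write $\tilde\vt=\vt(\te)=(\tilde x,\tilde v,\tilde\beta)$.

\subsection*{Part (a)}

Since $\eta_0$ is feasible, $D(\tilde\vt)\le W(\tilde\vt)$. By Lemma \ref{L3} and \eqref{easy},
\[
W(\tilde\vt)\le O_P(m^{-1/2})\big(|\tilde x|+\sqrt{A'}|\tilde v|+\sqrt{B'}|\tilde\beta|\big)\le O_P(m^{-1/2})\,D(\tilde\vt)^{1/2}.
\]
Therefore
\begin{equation}\label{basic}
D(\tilde\vt)=O_P(1/m),\qquad \tilde x=O_P(m^{-1/2}),\qquad \te-\eta_0=O_P\{(mB)^{-1/2}\}.
\end{equation}
Since $B\gtrsim k^{-\gamma}$, part (a) follows. \qed

\subsection*{Part (c)}

To improve on \eqref{basic}, we compare $\te$ with two other feasible points. The first has the same $x$ as $\te$, and the second has the same $(x,v)$.

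\begin{lemma}\label{L4}
Suppose that, with probability tending to one, there is a feasible $\eta^{(1)}$ with $\mu(\eta^{(1)})=\mu(\te)$, and that $\eta^{(1)}-\eta_0=O_P(m^{-1/2})$. Then
\[
A|\tilde v|^2+B|\tilde\beta|^2=O_P(\sigma^2),\qquad \sigma^2=\frac1m\Big(\frac{A'}A+\frac{B'}B\Big).
\]
\end{lemma}

\begin{proof}
For $p=(v,\beta)$, put $\rho(p)^2=A|v|^2+B|\beta|^2$. Write $\tilde\vt=(\tilde x,\tilde p)$ and $\vt(\eta^{(1)})=(\tilde x,p^{(1)})$. Let $p$ be $\tilde p$ or $p^{(1)}$. Since $\tilde x\to0$ in probability, the rectangle $\{(t\tilde x,t'p):t,t'\in[0,1]\}$ lies in $\Omega$ with probability tending to one. Integrating the mixed derivatives of $D$ over it and using Lemma \ref{L3}, we get
\begin{align*}
|Q_m(\tilde x,p)-Q_m(\tilde x,0)-D(0,p)|&\lesssim|\tilde x|(A|v|+E|\beta|)+O_P(m^{-1/2})\big(\sqrt{A'}|v|+\sqrt{B'}|\beta|\big)\\
&=O_P(\sigma)\rho(p).
\end{align*}
The last step uses $E^2\le AB$ and $A\lesssim A'/A$. Since $Q_m(\tilde x,\tilde p)\le Q_m(\tilde x,p^{(1)})$, it follows that
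\[
\rho(\tilde p)^2\lesssim\rho(p^{(1)})^2+O_P(\sigma)\{\rho(\tilde p)+\rho(p^{(1)})\}.
\]
Finally, $\rho(p^{(1)})=O_P(\sqrt{A/m})=O_P(\sigma)$.
\end{proof}

Put $\epsilon_m=(m\kappa^3)^{-1/2}$. We have $\kappa^{-3}\lesssim k^{3\gamma/(3+\gamma)}=o(m)$, so $\epsilon_m\to0$.

Let $\eta^{(1)}$ be obtained from $\eta_0$ by multiplying every $\alpha_{0j}$ by $\mu(\te)/\mu_0$. By \eqref{basic}, $\eta^{(1)}-\eta_0=O_P(m^{-1/2})$. As no constraint is active, $\eta^{(1)}$ is feasible with probability tending to one. Lemma \ref{L4} gives $\tilde v=O_P(\sigma/\sqrt A)$. By \eqref{easy},
\[
\frac{m\sigma^2}{A}\lesssim\frac{A'}{A^2}+\frac{B'}{B^2},\qquad \frac{E^2}{B^2}\cdot\frac{m\sigma^2}{A}\le\frac{A'E^2}{A^2B^2}+\frac{B'}{B^2}.
\]
Hence Lemma \ref{L1} yields
\begin{equation}\label{stiff}
|\tilde x|+|\tilde v|=O_P(\epsilon_m),\qquad E(|\tilde x|+|\tilde v|)+\sqrt{B'/m}=O_P(B\epsilon_m).
\end{equation}

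We now construct the second point. By \eqref{convex}, the function $\phi(\beta)=\mathfrak q(\tilde v,\beta)$ has Hessian at least $2\lambda_*$ times the identity, for a constant $\lambda_*>0$. By \eqref{surface} and \eqref{stiff}, $\omega:=|\phi(0)-\phi(\tilde\beta)|=O_P(\epsilon_m)$. We claim that, with probability tending to one, there is $\beta'$ with
\[
\phi(\beta')=\phi(\tilde\beta),\qquad|\beta'|^2\le\omega/\lambda_* .
\]
There are three cases.
\begin{itemize}
\item If $\phi(0)\le\phi(\tilde\beta)$, take a unit vector $z$ with $z^T\nabla\phi(0)\ge0$. Then $\phi(tz)\ge\phi(0)+\lambda_*t^2$ for small $t\ge0$, and the intermediate value theorem gives $\beta'$.
\item If $\phi(0)>\phi(\tilde\beta)$ and $\lambda_*|\tilde\beta|^2\le\omega$, take $\beta'=\tilde\beta$.
\item Otherwise, put $t=\omega/(\lambda_*|\tilde\beta|^2)<1$. Strong convexity gives
\[
\phi(t\tilde\beta)\le\phi(\tilde\beta)+(1-t)(\omega-\lambda_*t|\tilde\beta|^2)=\phi(\tilde\beta).
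\]
So $\beta'$ can be found on the segment from $0$ to $t\tilde\beta$, and $|t\tilde\beta|^2=t\omega/\lambda_*\le\omega/\lambda_*$.
\end{itemize}

The point $(\tilde x,\tilde v,\beta')$ lies on \eqref{surface} and tends to $0$ in probability. With probability tending to one, it is therefore feasible, so that $Q_m(\tilde x,\tilde v,\tilde\beta)\le Q_m(\tilde x,\tilde v,\beta')$. On an event of probability tending to one, $\Omega$ also contains the rectangle with vertices $(0,0,\tilde\beta)$, $(0,0,\beta')$, $(\tilde x,\tilde v,\tilde\beta)$ and $(\tilde x,\tilde v,\beta')$. Lemma \ref{L3} and \eqref{stiff} now give
\[
D(0,0,\tilde\beta)\le D(0,0,\beta')+O_P(B\epsilon_m)|\tilde\beta-\beta'| .
\]
Dividing by $B$, we obtain $|\tilde\beta|^2\lesssim|\beta'|^2+O_P(\epsilon_m)|\tilde\beta-\beta'|=O_P(\epsilon_m)$. Together with \eqref{stiff}, this shows that $\te-\eta_0=O_P(\epsilon_m^{1/2})$. \qed

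\section{Proof of Theorem 1(b) and (d)}\label{appC}

Write $J=J_m$, $\Delta=\te-\eta_0$ and $\xi=(P_m-P)f_0^\gamma u_0$, and let $\|z\|_J^2=z^TJz$. From now on in this appendix, $h$ denotes only the constraints active at $\eta_0$, and $H(\eta)$ their gradient matrix. We use three facts.

First, if $\te$ is consistent, then by (H), with probability tending to one there is $\lambda$ with
\begin{equation}\label{kkt}
\nabla Q_m(\te)=H(\te)\lambda,\qquad\lambda\ge0,\qquad h(\te)\ge0,\qquad\lambda^Th(\te)=0 .
\end{equation}

Second, suppose that $Jz-g=H\lambda$, $\lambda\ge0$, $H^Tz\ge0$ and $\lambda^TH^Tz=0$. Then $z=\Pi_m(J^{-1}g)$, since these are the optimality conditions of the projection. The map $\Pi_m$ is positively homogeneous and is a contraction for $\|\cdot\|_J$. Hence, by \eqref{eig},
\begin{equation}\label{lip}
|\Pi_m(J^{-1}g)-\Pi_m(J^{-1}g')|\lesssim B^{-1/2}\|g-g'\|_{J^{-1}}\lesssim B^{-1}|g-g'| .
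\end{equation}

Third, we use Theorem 1.1 of Zhai \citep{zhai}. Let $X_1,\dots,X_m$ be independent, identically distributed, centred vectors in $\R^d$ with $|X_i|\le\varrho$. Then $m^{-1/2}\sum_iX_i$ can be coupled with a centred Gaussian vector $G$ of the same covariance so that
\begin{equation}\label{zhai}
\Big(\mathbb E\Big|m^{-1/2}\sum_iX_i-G\Big|^2\Big)^{1/2}\le\frac{5\sqrt d\,\varrho\,(1+\log m)}{\sqrt m}.
\end{equation}

\subsection*{Part (b)}

Here $mB^2\to\infty$. By \eqref{basic}, $|\Delta|^2=O_P\{1/(mB)\}=o_P(m^{-1/2})$. At $\tilde\vt$ we have $u_0^T\Delta=R+O\{(1+s)|\Delta|^2\}$. Lemma \ref{L3}(i) and \eqref{basic} therefore give $\|\Delta\|_J=O_P(m^{-1/2})$.

\medskip\noindent\emph{Expansion of the gradient.} We have
\[
\nabla Q_m(\te)=\sum_n(f_{\te}-f_0)f_{\te}^\gamma u_{\te}-(P_m-P)f_{\te}^\gamma u_{\te}.
\]
By Lemma \ref{L3}(iv), $(P_m-P)f_{\te}^\gamma u_{\te}=\xi+O_P(m^{-1/2})|\Delta|$. Define $S$ and $T$ by
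\[
f_{\te}-f_0=f_0(u_0^T\Delta+S),\qquad f_{\te}^\gamma u_{\te}=f_0^\gamma(u_0+T).
\]
Taylor's formula gives $|S|\lesssim|\Delta|^2V$ and $|T|\lesssim|\Delta|V$, where $V=(1+s)^2e^{C|\Delta|(1+s)}$. Since $s$ is geometric, $\sum_nf_0V^2\lesssim1$ when $|\Delta|$ is small. The first sum in the gradient equals
\[
J\Delta+\sum_nf_0^{1+\gamma}Su_0+\sum_nf_0^{1+\gamma}(u_0^T\Delta)T+\sum_nf_0^{1+\gamma}ST .
\]
By the Cauchy--Schwarz inequality, the second term has $J^{-1}$-norm $\lesssim|\Delta|^2$. The last two have Euclidean norms $\lesssim\|\Delta\|_J|\Delta|$ and $\lesssim|\Delta|^3$. Using \eqref{eig}, we conclude that
\begin{equation}\label{grad}
\nabla Q_m(\te)=J\Delta-\xi+\chi,\qquad\|\chi\|_{J^{-1}}=O_P\{(mB)^{-1/2}\}\,|\Delta| .
\end{equation}
In particular, $|\chi|=o_P(m^{-1/2})$ and $\nabla Q_m(\te)=O_P(m^{-1/2})$. Hence $\lambda=O_P(m^{-1/2})$ in \eqref{kkt}.

\medskip\noindent\emph{Linearization of the constraints.} Put $\Delta'=\Delta+H(H^TH)^{-1}\{h(\te)-H^T\Delta\}$. Then $H^T\Delta'=h(\te)$ and $|\Delta'-\Delta|\lesssim|\Delta|^2$. By \eqref{kkt} and \eqref{grad},
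\[
J\Delta'-\xi-\chi'=H\lambda,\qquad\chi'=J(\Delta'-\Delta)-\chi+\{H(\te)-H\}\lambda .
\]
The vector $\chi'$ obeys the same bound as $\chi$ in \eqref{grad}. Thus $\Delta'=\Pi_m\{J^{-1}(\xi+\chi')\}$, and \eqref{lip} gives
\begin{equation}\label{relative}
|\Delta-\Pi_m(J^{-1}\xi)|=O_P\{(mB^2)^{-1/2}\}\,|\Delta|=o_P(1)\,|\Delta| .
\end{equation}

\medskip\noindent\emph{Gaussian coupling.} For every $n$, we have $J\succeq f_0^{1+\gamma}(n)u_0(n)u_0(n)^T$, so $u_0^TJ^{-1}u_0\le f_0^{-1-\gamma}$. By \eqref{eig}, also $u_0^TJ^{-1}u_0\lesssim(1+s)^2/B$. Take the geometric mean of these bounds with weights $\gamma/(1+\gamma)$ and $1/(1+\gamma)$. By Lemma \ref{L2},
\[
|J^{-1/2}f_0^\gamma u_0|^2\lesssim f_0^\gamma(1+s)^2B^{-1/(1+\gamma)}\lesssim B^{-1/(1+\gamma)} .
\]
Apply \eqref{zhai} to the centred vectors $J^{-1/2}f_0^\gamma u_0(N_i)$. This gives $G\sim N(0,K_m)$ with
\[
B^{-1}\,\mathbb E\|\sqrt m\,\xi-G\|_{J^{-1}}^2\lesssim B^{-(2+\gamma)/(1+\gamma)}\frac{(1+\log m)^2}{m}\to0 ,
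\]
because $B^{-1}=o(\sqrt m)$ and $(2+\gamma)/(1+\gamma)<2$. Put $\Xi_m=J^{-1}G$. By \eqref{lip} and \eqref{relative},
\[
|\sqrt m\,\Delta-\Pi_m(\Xi_m)|=o_P(1)\,(1+\sqrt m|\Delta|),
\]
which implies \eqref{law}. \qed

\subsection*{Part (d)}

Now $A\asymp B\asymp k^{-\gamma}$ and $A',B'\lesssim k^{-2\gamma}$. The map $(\mu,h)$ does not depend on $m$ and has a surjective derivative at $\eta_0$. By \eqref{basic} and the implicit function theorem, with probability tending to one there is $\eta^{(1)}=\eta_0+O_P(m^{-1/2})$ with $\mu(\eta^{(1)})=\mu(\te)$ and $h(\eta^{(1)})=0$. This point is feasible, so Lemma \ref{L4} gives $\Delta=O_P(m^{-1/2})$.

We separate the subjects with no events. Let $\pi(\eta)=f_\eta(0)=1/(1+\mu)$, let $\hat\pi$ be the observed proportion of such subjects, and put $a_0=\nabla\pi(\eta_0)$. A superscript $+$ denotes the contribution of the terms with $n\ne0$. Then
\begin{gather*}
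J=\pi_0^{\gamma-1}a_0a_0^T+J^+,\qquad \xi=\pi_0^{\gamma-1}(\hat\pi-\pi_0)a_0+\xi^+,\\
\nabla Q_m(\te)=\nu\nabla\pi(\te)+\nabla Q_m^+(\te),\qquad\nu=\pi(\te)^{\gamma-1}\{\pi(\te)-\hat\pi\}.
\end{gather*}
By Lemma \ref{L2}, the first two derivatives of $\sum_{n\ne0}(f_\eta-f_0)f_\eta^\gamma u_\eta$ are $O(k^{-\gamma})$. In particular, $J^+=O(k^{-\gamma})$. Also $\xi^+=O_P(k^{-\gamma}m^{-1/2})$. With Lemma \ref{L3}(iv), this gives
\[
\nabla Q_m^+(\te)=J^+\Delta-\xi^++O_P(k^{-\gamma}/m)=O_P(k^{-\gamma}m^{-1/2}).
\]
The vector $a_0$ and the columns of $H$ are linearly independent. So \eqref{kkt} forces $|\nu|+|\lambda|=O_P(k^{-\gamma}m^{-1/2})$, and therefore
\begin{equation}\label{bal}
\nu a_0+J^+\Delta-\xi^+=H\lambda+O_P(k^{-\gamma}/m).
\end{equation}

By Lemma \ref{L2}, the vector $(1\{s=0\},\,k^\gamma f_0^\gamma u_01\{s\ge1\})$ is uniformly bounded. By \eqref{zhai}, there is a centred Gaussian $(G_0,G^+)$, with the covariance of $\sqrt m(\hat\pi-\pi_0,\xi^+)$, such that
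\[
\sqrt m(\hat\pi-\pi_0)=G_0+o_P(1),\qquad\sqrt m\,\xi^+=G^++o_P(k^{-\gamma}).
\]
Then $G=\pi_0^{\gamma-1}G_0a_0+G^+$ has law $N(0,K_m)$. Taylor's formula gives
\[
\sqrt m\,\nu=\pi_0^{\gamma-1}(a_0^T\sqrt m\,\Delta-G_0)+o_P(1),\qquad\sqrt m\,h(\te)=H^T\sqrt m\,\Delta+o_P(1).
\]
By linear independence, there is $z=\sqrt m\,\Delta+o_P(1)$ for which both relations hold exactly, with $z$ in place of $\sqrt m\,\Delta$. By \eqref{bal},
\[
Jz-G=\sqrt m\,\nu a_0+J^+z-G^+=H\sqrt m\,\lambda+o_P(k^{-\gamma}).
\]
Hence $z=\Pi_m[J^{-1}\{G+o_P(k^{-\gamma})\}]$. By \eqref{lip}, $z=\Pi_m(\Xi_m)+o_P(1)$ with $\Xi_m=J^{-1}G$. \qed

\subsection*{Proof of Corollary \ref{cor}}

The matrix $I_m\succeq J$ is positive definite and bounded. Put $z=I_m^{-1}t$ and $\iota=t^Tz=z^TI_mz$, so that $\iota\gtrsim|t|^2$. Since $u_0^Te_*=(s-\mu_0)/(1+\mu_0)$, we have $I_me_*=\nabla\mu(\eta_0)/(1+\mu_0)$. Hence $\nabla\mu(\eta_0)^Tz=0$.

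It follows that $u_0^Tz$ is a score of the multinomial law of $N_1$ given $s$. Its conditional mean is $0$ and its conditional variance is proportional to $s$, hence equal to $s\iota/\mu_0$. As $\Pr(s=1)=\mu_0/(1+\mu_0)^2$, the variable $u_0^Tz\,1\{s=1\}$ has mean $0$ and variance $\iota/(1+\mu_0)^2$. Further, $u_0^Tz=0$ when $s=0$, and $f_0^\gamma\lesssim k^{-\gamma}$ otherwise. So $k^{-\gamma}|z|^2\lesssim z^TJz\lesssim k^{-\gamma}\iota$, and thus $|t||z|\lesssim\iota$.

Let $Y=t^TJ^{-1}f_0^\gamma u_0$. Then $\operatorname{Var}Y=t^T\Sigma_mt$ and $P(Yu_0^Tz)=\iota$. On $\{s\ge2\}$, Lemma \ref{L2} and \eqref{eig} give $|Y|\lesssim k^{\gamma}k^{-2\gamma}|t|$. Therefore
\[
\iota\{1-O(k^{-\gamma})\}=P\big(Yu_0^Tz\,1\{s=1\}\big)\le\frac{(t^T\Sigma_mt)^{1/2}\,\iota^{1/2}}{1+\mu_0}.
\]
Squaring proves the claim. \qed

\section{Proof of Theorem 2}\label{appD}

\subsection*{An expansion for parts (a) and (b)}

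Let $o$ be the index of $(0.35,0.69]$. It is a pivot, and
\[
A\asymp1,\qquad B\asymp k^{-\gamma}\to0,\qquad E\lesssim B,\qquad B'\lesssim B^2 .
\]
The map $\eta\mapsto\vt(\eta)$ does not depend on $m$. Here $\Gamma(b)=0.69^b-0.35^b$ and $M(b)=(1.12^b-0.01^b)/\Gamma(b)$. The function $\Gamma$ is log-concave and $M$ is strictly convex. Direct evaluation gives
\begin{equation}\label{numbers}
\Gamma'(1)>0>\Gamma'(2),\qquad M(0.5)=4.008\ldots,\qquad M(2)=3.547\ldots,\qquad M(3)=4.918\ldots
\end{equation}
Write $z=(z_0,z_1,z_2)=\sqrt m\,(x,v_1,v_2)$ and $U=(1,\sum_ln_{1l},\sum_ln_{2l})^T$. Define
\[
J^\circ=\sum_nf_0^{1+\gamma}UU^T,\qquad\hat z=\sqrt m\,(J^\circ)^{-1}(P_m-P)f_0^\gamma U,\qquad\|z\|_\circ^2=z^TJ^\circ z .
\]

\begin{lemma}\label{L5}
We have $\|z\|_\circ\asymp|z|$. Every subsequence has a further subsequence along which $\hat z$ converges to a nondegenerate normal law. The point $\tilde z$ associated with $\te$ is $O_P(1)$. If $\beta'$ is such that $(\hat z/\sqrt m,\beta')$ corresponds to a feasible parameter, then
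\begin{equation}\label{compare}
|\tilde z-\hat z|^2\le CmB|\beta'|^2+o_P(1).
\end{equation}
\end{lemma}

\begin{proof}
The first claim follows from Lemma \ref{L3}(i), because $J^\circ$ is the Hessian of $D(\cdot,\cdot,0)$ at $0$. The third follows from \eqref{basic}.

For $a\in\R^3$, the variance of $f_0^\gamma a^TU$ is at least
\[
\min_t\sum{}^{\!o}f_0\,(f_0^\gamma a^TU-t)^2,
\]
where the sum is over those $n$ whose events all fall in interval $o$. This quadratic form in $a$ does not depend on $m$. If it vanishes, then letting $s\to\infty$ gives $t=0$, and taking $n=0,e_{1o},e_{2o}$ gives $a=0$. So the covariance of the bounded vector $f_0^\gamma U$ is uniformly positive definite. The second claim now follows from the Lindeberg central limit theorem.

Let $\vt\in\vt(\Theta)$ be random with $z=O_P(1)$. Taylor's formula and Lemma \ref{L3} give
\begin{gather*}
m\{Q_m(x,v,0)-Q_m(0)\}=\tfrac12\|z-\hat z\|_\circ^2-\tfrac12\|\hat z\|_\circ^2+o_P(1),\\
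m\,|Q_m(x,v,\beta)-Q_m(x,v,0)-D(0,0,\beta)|=O_P(\sqrt m\,B)\,|\beta|\le\tfrac12mD(0,0,\beta)+O_P(B).
\end{gather*}
Thus $m\{Q_m(x,v,\beta)-Q_m(x,v,0)\}$ lies between $-o_P(1)$ and $CmB|\beta|^2+o_P(1)$. Apply the lower bound to $\tilde\vt$ and the upper bound to $(\hat z/\sqrt m,\beta')$. Since $\te$ is a minimizer, \eqref{compare} follows.
\end{proof}

To show that a probability has a positive lower limit, it is enough to do so along subsequences on which $\hat z$ converges as in Lemma \ref{L5}. We work along such a subsequence in parts (a) and (b).

\subsection*{Part (a)}

Here $mB\lesssim1$. By \eqref{numbers}, there is $b_1^*\in(2,3)$ with $M(b_1^*)+M(2)=2M(0.5)$, and $M'(b_1^*)>0$ by convexity. Put $b_2^*=2$ and $\alpha_j^*=0.2\,\Gamma(0.5)/\Gamma(b_j^*)\in(0.13,0.17)$. Since $\Gamma$ is strictly decreasing on $[2,\infty)$, we have $\alpha_1^*>\alpha_2^*$. So $\eta^*$ is an interior point of the feasible set. It has the same $\mu_{1o}$, $\mu_{2o}$ and $\mu$ as $\eta_0$, that is, $(x,v)=0$.

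Since $M'(b_1^*)\ne0$, equation \eqref{surface} can be solved for $\beta_1$ near $\vt(\eta^*)$. Hence every sufficiently small $(x,v)$ is attained by a feasible parameter. By \eqref{compare},
\[
|\tilde z-\hat z|^2\le C+o_P(1).
\]
On the other hand, $\Gamma$ is increasing on $(0,1]$. If $\tilde b_1\le1$, the restrictions \eqref{order} give $\tilde\alpha_1\Gamma(\tilde b_1)\ge\tilde\alpha_2\Gamma(\tilde b_2)$, which means $\tilde z_1\ge\tilde z_2$. For a large fixed $t$, this is incompatible with the last display on the event $\{\hat z_2-\hat z_1>t\}$, apart from a set of probability $o(1)$. That event has positive limiting probability. \qed

\subsection*{Part (b)}

Let $b^\circ$ minimize $M$. By \eqref{numbers}, $b^\circ\in(0.5,3)$. Here $\sqrt m\,B\lesssim1$. Put $\ell(z)=(1-q_0)z_0+q_{01}z_1+q_{02}z_2$. For $z=O_P(1)$, equation \eqref{surface} reads
\begin{equation}\label{ell}
-\ell(z)+o_P(1)=\sqrt m\sum_{j=1}^2q_{0j}e^{v_j}\Big\{\frac{M(b^\circ+\beta_j)}{M(b^\circ)}-1\Big\},
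\end{equation}
where the $o_P(1)$ term does not involve $\beta$. The right side is $\asymp\sqrt m|\beta|^2$.

Fix a large $t$, and consider the event $\{t\le-\ell(\hat z)\le t+1\}$, which has positive limiting probability. On this event, apart from a set of probability $o(1)$, equation \eqref{ell} with $z=\hat z$ has a solution with $\beta_1'=\beta_2'$ and $|\beta'|^2\lesssim t/\sqrt m$. The corresponding parameter is close to $\eta_0$, and hence feasible. By \eqref{compare},
\[
|\tilde z-\hat z|^2\le Ct+o_P(1).
\]
If also $|\tilde\beta|\le m^{-1/4}$, then \eqref{ell} gives $|\ell(\tilde z)|\le C+o_P(1)$, and so $|\tilde z-\hat z|\ge t-C-o_P(1)$. The constants do not depend on $t$, so the two bounds are incompatible when $t$ is large. Hence $\liminf\Pr(|\tilde\beta|>m^{-1/4})>0$.

It remains to bound $\Pi_m(\Xi_m)$. Use $(v,\beta)$ as local coordinates for the model; this changes the problem by a fixed invertible linear map. Since $M'(b^\circ)=0$, equation \eqref{surface} gives $\partial x/\partial\beta=0$ at $0$. So the $\beta$-component of the score is $\lesssim\sum_cn_cd_c$ in norm. By Lemmas \ref{L2} and \ref{L3}(i), the matrix $J$ and the vector $G=J\Xi_m\sim N(0,K_m)$ satisfy, for every $p=(p_v,p_\beta)$,
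\[
p^TJp\gtrsim|p_v|^2+B|p_\beta|^2,\qquad|J_{v\beta}|\lesssim B,\qquad G_v=O_P(1),\qquad G_\beta=O_P(B).
\]
The vector $p=\Pi_m(\Xi_m)$ minimizes $\frac12p^TJp-p^TG$ subject to $p_{\beta,1}\ge p_{\beta,2}$. Comparison with $0$ gives $p_v=O_P(1)$. Comparison with $(p_v,0)$ gives
\[
B|p_\beta|^2\lesssim(B|p_v|+|G_\beta|)\,|p_\beta|,
\]
so $p_\beta=O_P(1)$ as well. \qed

\subsection*{Part (c)}

Put $\delta=m^{-1/3}$. The assumption on $k$ gives $k^{-\gamma}\lesssim\delta^{3+\gamma}$. Hence $o=1$ is a pivot and $A\lesssim\delta^{1+\gamma}$. Since $\delta_1=\delta_2$, we have $g_2(b)=b\delta$.

Let $\bar\eta\to\eta_0$ in probability. Write $\bar\vt=\vt(\bar\eta)$ and $F=f_{\bar\eta}$, and let $\hat g$ be the empirical mass function. We construct a direction in which the derivative of $Q_m$ at $\bar\eta$ is nonzero with probability tending to one. Define
\[
\omega_j=\frac{F(e_{j2})^{1+\gamma}}{F(e_{j1})^{1+\gamma}+F(e_{j2})^{1+\gamma}},\qquad\chi_j=\{\Lambda'(\bar b_j)-\omega_j\delta\}\sum_lq_{jl}(\bar\eta).
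\]
Then $\omega_j\to1/2$. The value $\Lambda'(b)$ tends to the mean of $y-y_0$ under the density proportional to $e^{by}$ on $[y_0,y_k]$. So each $\chi_j$ tends in probability to a positive constant. Take
\[
\dot x=0,\qquad\dot\beta=(\chi_2,-\chi_1,0,\dots,0),\qquad\dot v_j=-\omega_j\delta\dot\beta_j .
\]
This direction is tangent to \eqref{surface} at $\bar\vt$, because $\sum_j\chi_j\dot\beta_j=0$. Also, $\dot\beta$ tends in probability to a nonrandom $\dot\beta^0\ne0$. The derivatives $\dot r_{jl}=\dot v_j+g_l'(\bar b_j)\dot\beta_j$ satisfy
\begin{equation}\label{cancel}
\dot r_{j1}=-\omega_j\delta\dot\beta_j,\qquad\dot r_{j2}=(1-\omega_j)\delta\dot\beta_j,\qquad\sum_{l=1}^2F(e_{jl})^{1+\gamma}\dot r_{jl}=0 .
\end{equation}
The directional derivative of $Q_m$ is
\[
\dot Q=\sum_c\dot r_c\sum_nF^\gamma(F-\hat g)\,n_c .
\]
We split it into three parts.

\medskip\noindent\emph{Cells with $l\ge3$.} Uniformly in $c$, we have $\dot r_c=\dot r_c^0+o_P(1)$, where $\dot r_{jl}^0=g_l'(b_{0j})\dot\beta_j^0$ is bounded and nonrandom. Also, $|F^a-f_0^a|\lesssim|\bar\vt|(1+s)(F^a+f_0^a)$ for $a=1$ and $a=\gamma$. Write $F-\hat g=(F-f_0)-(\hat g-f_0)$ and apply Lemma \ref{L2} with $\delta_c\lesssim1/k$. The contribution of these cells is
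\[
-(P_m-P)\Big[f_0^\gamma\sum_{c:\,l\ge3}\dot r_c^0n_c\Big]+o_P(k^{-\gamma})(1+P_ms).
\]
The function in brackets is $O(k^{-\gamma})$. So the contribution is $o_P(k^{-\gamma})=o_P(\delta^{3+\gamma})$.

\medskip\noindent\emph{Cells with $l\le2$, and terms with $s\ge2$.} Here $|\dot r_c|\lesssim\delta$ and $n_c1\{s\ge2\}\le\sum_{c'}n_{cc'}$. By Lemma \ref{L2} and Markov's inequality, the contribution is $O_P(\delta\cdot\delta^{1+\gamma}A)=O_P(\delta^{3+2\gamma})$.

\medskip\noindent\emph{Cells with $l\le2$, and terms with $s=1$.} By \eqref{cancel}, the contribution is
\[
\sum_jF(e_{j2})^{1+\gamma}\,\dot r_{j2}\Big\{\frac{\hat g(e_{j1})}{F(e_{j1})}-\frac{\hat g(e_{j2})}{F(e_{j2})}\Big\}.
\]
For $l=1,2$, the ratio $f_0(e_{jl})/\delta$ tends to a constant $p_j>0$. Write $\hat g(e_{jl})=f_0(e_{jl})(1+\delta Y_{jl})$. Since $m\delta=\delta^{-2}\to\infty$, the central limit theorem shows that the $Y_{jl}$ converge jointly to independent $N(0,1/p_j)$ variables. The expression in braces equals
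\[
e^{-\bar x-\bar v_j}\big\{1+\delta Y_{j1}-(1+\delta Y_{j2})e^{-\delta\bar\beta_j}\big\}=\delta\{Y_{j1}-Y_{j2}+o_P(1)\}.
\]

\medskip Adding the three parts, we obtain
\[
\delta^{-3-\gamma}\dot Q=\frac12\sum_jp_j^{1+\gamma}\dot\beta_j^0\,(Y_{j1}-Y_{j2})+o_P(1).
\]
The right side has a nondegenerate normal limit. Therefore $\Pr\{\nabla Q_m(\bar\eta)=0\}\to0$. No constraint is active near $\eta_0$, so KKT roots and minimizers there are zeros of $\nabla Q_m$. The remaining assertions follow. \qed

\end{document}
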